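# The Doeblin Anchor Cannot Be Removed: Lower Bounds for Contrastive and Likelihood Learning of Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2026) learns a Markov transition density by mixing it with a restart law of weight $\varepsilon$ and minimizing a contrastive risk. The resulting rate is nearly minimax, with constants that depend on $\varepsilon$. We show that this dependence belongs to the estimator and cannot be removed by a better analysis. On a sufficiently large Sobolev ball of smoothness $\beta>D/2$ in $D$ variables, the worst-case squared error in both $L^1$ and $L^2$ has exact order
$$
\min\Big\{\varepsilon^{-\frac{D}{2\beta+D}}N^{-\frac{2\beta}{2\beta+D}},\ N^{-\frac{\beta}{\beta+D}}\Big\},\qquad N=(1-\varepsilon)^2n,
$$
uniformly over $0\le\varepsilon<1$. Removing the anchor therefore halves the effective smoothness. As a special case, maximum likelihood over a Sobolev ball of densities is polynomially suboptimal in total variation, although the class is convex and Donsker. One fixed density exhibits this failure at all large sample sizes. We also prove a polynomial loss for the global risk minimizer over ReLU networks with finite-precision weights and arbitrary architecture. It holds for every $\beta>0$ and almost all network sizes up to twice the usual choice.

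## 1. Introduction

A transition density may be nearly zero on much of the state space, and there the logarithmic loss has large curvature. Xu (2026) avoids this difficulty by learning the anchored density $(1-\varepsilon)k_0+\varepsilon r$, where $r$ is a known restart density, and then undoing the mixture. For fixed $\varepsilon$, a ReLU sieve attains squared error $n^{-2\beta/(2\beta+D)}$ up to logarithms. Here $D$ is twice the dimension of the state space.

It is not evident that the anchor is needed. Likelihood methods can usually be analyzed in Hellinger distance without a lower bound on the density. Moreover, the ablation in Xu (2026, Section 8.8) reports total variation error $0.489$ without the anchor and $0.493$ with it. That paper accordingly treats the anchor as structural and claims no general gain in accuracy. Can its rate be made uniform as $\varepsilon\downarrow0$?

We prove that it cannot. An estimator constrained to a class has a limited budget, either of roughness or of network connections. The loss weights squared error by roughly the reciprocal of the anchored density. With a weak anchor, the minimizer spends its budget where the density is small and misses much larger features elsewhere.

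There are three contributions.

- **The exact dependence on the anchor.** Theorem 1 determines the risk on Sobolev balls up to constants for all $0\le\varepsilon<1$. The rate is minimax precisely when $\varepsilon$ stays away from both endpoints.
- **Suboptimality of maximum likelihood on a smooth convex class.** Corollary 2 covers every dimension and every $\beta>D/2$. For densities on the circle with two square-integrable derivatives, the worst-case $L^1$ error is $n^{-1/3}$, whereas $n^{-2/5}$ is attainable.
- **A lower bound for deep networks.** Theorem 4 treats the full procedure, including de-anchoring and Markovization. Up to logarithms, a weak anchor reduces the effective sample size to at most $n\max\{\varepsilon,n^{-\beta/(2\beta+D)}\}$.

## 2. Related Work

**Anchored contrastive estimation.** Noise-contrastive estimation is due to Gutmann and Hyvärinen (2012). Li and Lin (2026) add a reference component to an ordinary density, and Xu (2026) treats transition kernels. Mixing with a fixed density to obtain $L^2$ rates already appears in Yang and Barron (1999). These works show that mixing is sufficient. We quantify what a risk minimizer loses without it.

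**Maximum likelihood and small densities.** Wong and Shen (1995) and van de Geer (2000) give entropy bounds for the Hellinger error of maximum likelihood. Our upper bound adapts their methods. The classical entropy-based counterexamples concern classes with a divergent entropy integral (Birgé and Massart, 1993; see also Bilodeau et al., 2023). Our classes have a convergent one.

Vanishing densities are known to slow the minimax rate in Hellinger distance (Birgé, 1986). They do not slow it in $L^1$ or $L^2$ on the classes considered here, so that lower bound does not imply ours. Shrotriya and Neykov (2022) attain minimax $L^2$ rates on convex classes with a different, multistage estimator.

**Constrained least squares.** The closest mechanisms are in regression. Chatterjee (2014) constructs a convex set on which least squares is suboptimal. Ma et al. (2023, Theorem 3) prove suboptimality over a Hilbert ball under covariate shift. Aolaritei et al. (2025) show that, on certain $\ell_p$ balls, fitting noise coordinates forces the signal coordinates to shrink. We use the same idea of competition for a norm budget. Here the imbalance comes from the likelihood itself, on a standard Hilbert ball and with no distribution shift.

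**Neural sieves.** Beknazaryan (2021) obtains the usual Hölder rates with weights from a finite set. Bos and Schmidt-Hieber (2022) study the effect of small class probabilities on cross-entropy rates. Fan et al. (2022) prove lower bounds for network estimators under heavy-tailed noise. Our network argument borrows the pattern of size-hierarchy proofs in circuit complexity (see Jukna, 2012).

**Position of this paper.** To our knowledge, the exact anchor dependence, the failure of maximum likelihood on Sobolev balls of arbitrarily high smoothness, and the network lower bound are new.

## 3. Setup

### 3.1 Sampling model

Let $z=(x,y)\in\Omega=[0,1]^{d'}\times[0,1]^d$, with $d\ge1$ and $D=d'+d$. A *transition density* is a function $k\ge0$ with $\int k(x,y)\,dy=1$ for all $x$. The Markov case is $d'=d$. We also allow $d'=0$, which is ordinary density estimation.

The design and restart laws are uniform. We observe $n$ independent pairs with $X_i$ uniform and $Y_i\mid X_i\sim k_0(X_i,\cdot)$. We also draw independent uniform variables $\widetilde Y_i,Z_{i1},\dots,Z_{i\tau}$. Norms refer to Lebesgue measure on $\Omega$, so $\frac12\|k-k_0\|_1$ is the integrated total variation error.

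### 3.2 The empirical risk

Write $\theta=1-\varepsilon$ and $a_0=\theta k_0+\varepsilon$. Define
$$
P_n^+=\frac1n\sum_i\big(\theta\,\delta_{(X_i,Y_i)}+\varepsilon\,\delta_{(X_i,\widetilde Y_i)}\big),\qquad
P_n^-=\frac1{n\tau}\sum_{i,l}\delta_{(X_i,Z_{il})}.
$$
Their means have densities $a_0$ and $1$. Up to an additive constant, Xu's empirical risk is
$$
\widehat{\mathcal R}(a)=P_n^+\ell^+(a)+P_n^-\ell^-(a),\qquad
\ell^+(s)=\log\Big(\frac1s+\frac1\tau\Big),\quad \ell^-(s)=\tau\log\Big(1+\frac s\tau\Big).
$$

We include $\tau=\infty$. In that case $\ell^+(s)=-\log s$, $\ell^-(s)=s$, and $P_n^-g=n^{-1}\sum_i\int g(X_i,y)\,dy$. On transition densities, the choice $(\varepsilon,\tau)=(0,\infty)$ is maximum likelihood.

With $q(s)=(1+s/\tau)^{-1}$, in all cases
$$
(\ell^+)'=-q(s)/s,\qquad(\ell^-)'=q(s),\qquad0\le(\ell^+)''\le s^{-2},\qquad-1\le(\ell^-)''\le0. \tag{1}
$$

## 4. Exact Rates on Sobolev Balls

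Let $\|g\|_{H^\beta}^2=\sum_{l\in\mathbb Z^D}(1+|l|^2)^\beta|g_l|^2$, where the $g_l$ are the Fourier coefficients of $g$. Write $\langle\cdot,\cdot\rangle$ for the associated inner product. Let $\mathcal K$ be the set of transition densities with $\|k\|_{H^\beta}\le R$.

For $\beta>D/2$, this set is compact in the supremum norm. Its metric entropy in that norm at radius $\zeta$ is at most $C\zeta^{-D/\beta}$ (Birman and Solomjak, 1967). Consider
$$
\widehat k\in\operatorname*{arg\,min}_{k\in\mathcal K}\widehat{\mathcal R}(\theta k+\varepsilon).
$$
This estimator is already a transition density, so Markovization leaves it unchanged. Put
$$
N=\theta^2n,\qquad t=\max\{\varepsilon,N^{-\beta/(\beta+D)}\},\qquad
\rho=t^{-\frac D{2\beta+D}}N^{-\frac{2\beta}{2\beta+D}}.
$$

**Theorem 1 (Exact dependence on the anchor).** *Let $\beta>D/2$. There is $R_0=R_0(\beta,D)$ such that, for each $R\ge R_0$, there are positive constants $c,C,\kappa,N_0$ depending only on $(\beta,D,R)$ with the following properties. Let $0\le\varepsilon<1$, $\tau\in\{1,2,\dots,\infty\}$ and $N\ge N_0$.*

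*(i) **Upper bound.** For every $k_0\in\mathcal K$, $\ \mathbb E\|\widehat k-k_0\|_2^2\le C\rho$.*

*(ii) **Matching lower bound.** There is a positive $C^\infty$ transition density $k_0$ with $\|k_0\|_{H^\beta}\le R_0$ such that, with probability at least $0.9$, every minimizer satisfies $\|\widehat k-k_0\|_1^2\ge c\rho$.*

*(iii) **A fixed target.** There is a transition density $k_\star$ with $\|k_\star\|_{H^\beta}\le R_0$, independent of $n,\varepsilon,\tau,R$, under which, with probability at least $0.9$, every minimizer satisfies $\|\widehat k-k_\star\|_1^2\ge\rho(\log N)^{-\kappa}$.*

Appendices A.1–A.3 contain the proof. Since $\|\cdot\|_1\le\|\cdot\|_2$, the worst-case squared error has the same order in both norms.

| Anchor strength | Worst-case squared error |
|---|---|
| $0\le\varepsilon\le n^{-\beta/(\beta+D)}$ | $n^{-\beta/(\beta+D)}$ |
| $n^{-\beta/(\beta+D)}\le\varepsilon\le1/2$ | $\varepsilon^{-D/(2\beta+D)}\,n^{-2\beta/(2\beta+D)}$ |
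| $\varepsilon\ge1/2$ and $N\ge N_0$ | $(1-\varepsilon)^{-4\beta/(2\beta+D)}\,n^{-2\beta/(2\beta+D)}$ |

The classical minimax rate on $\mathcal K$ is $n^{-2\beta/(2\beta+D)}$. The table thus quantifies both sides of the tradeoff described in Xu (2026, Section 3.3). Part (i) uses only boundedness and the entropy bound, so no class with those two properties has a worse rate.

**Corollary 2 (Maximum likelihood loses half the smoothness).** *For $\beta>D/2$ and $R\ge R_0$, the maximum likelihood estimator over $\mathcal K$ satisfies*
$$
\sup_{k_0\in\mathcal K}\mathbb E\|\widehat k-k_0\|_1^2\asymp\sup_{k_0\in\mathcal K}\mathbb E\|\widehat k-k_0\|_2^2\asymp n^{-\beta/(\beta+D)}.
$$
*A single target attains this order up to logarithms for all large $n$.*

This is Theorem 1 with $(\varepsilon,\tau)=(0,\infty)$. The exponent is the minimax exponent for smoothness $\beta/2$.

**Remark 3 (The error survives averaging).** The hard targets do not depend on $x$, so their chains mix in one step. The proof also bounds from below the error in the last-coordinate marginal of $\widehat k$. The lower bounds therefore hold for the one-step forecast from a uniform initial state.

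## 5. A Lower Bound for ReLU Sieves

Fix a finite set of weights containing $\{\pm\frac12,\pm1,2\}$, for example a floating-point format. A network is any directed acyclic graph with inputs $1,z_1,\dots,z_D$, ReLU hidden units, one linear output, and edge weights in this set. Let $\mathcal A(S)$ consist of the functions computed with at most $S$ edges and then clipped to $[\gamma,\Gamma]$. Counting graphs gives $\log|\mathcal A(S)|\le CS\log S$ for $S\ge2$.

We use the following consequence of Beknazaryan (2021, Theorem 2.2).

> **(B)** For each $s>0$ and $0<\zeta<1/2$, every function in a fixed ball of the Hölder space $C^s(\Omega)$ is uniformly within $\zeta$ of a network with $O(\zeta^{-D/s}\log(1/\zeta))$ edges.

Xu's procedure minimizes $\widehat{\mathcal R}$ over $\mathcal A(S)$ to obtain $\widehat a$, and then sets
$$
\widetilde k=\frac{\widehat a-\varepsilon}{\theta},\qquad
\widehat k(x,y)=\frac{\widetilde k_+(x,y)}{\int\widetilde k_+(x,y')\,dy'}.
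$$
A row with zero denominator is replaced by the uniform density.

Let $S_n=\lceil n^{D/(2\beta+D)}\rceil$. For a fixed anchor and fixed admissible clipping levels, the counting bound and (B) supply the inputs to the argument of Xu (2026, Section 5.7). It gives squared error $n^{-2\beta/(2\beta+D)}$, up to logarithms, for every $S\in[S_n,2S_n]$. This fails for weak anchors.

**Theorem 4 (Weakly anchored networks).** *Fix $\beta>0$, $\Gamma\ge4$ and a finite $\tau$. There are constants $R_1,\kappa,n_0$ with the following property. Suppose*
$$
n\ge n_0,\qquad0\le\varepsilon\le(\log n)^{-\kappa},\qquad u=\max\{\varepsilon,n^{-\beta/(2\beta+D)}\},\qquad1/n\le\gamma\le u.
$$
*For all but at most $\sqrt{S_n}$ of the sizes $S\le2S_n$, there is a transition density $k_0$ with $\|k_0\|_{C^\beta}\le R_1$ and $\gamma\le a_0\le\Gamma$ such that, with probability at least $0.9$, every minimizer over $\mathcal A(S)$ satisfies*
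$$
\|\widehat k-k_0\|_1^2\ge(un)^{-\frac{2\beta}{2\beta+D}}(\log n)^{-\kappa}.
$$

Appendix A.4 contains the proof. At $\varepsilon=0$, the bound is $n^{-2\beta(\beta+D)/(2\beta+D)^2}$ up to logarithms, which is polynomially larger than the minimax rate.

The difficulty is that a network can share edges between regions, so its budget cannot be divided among them. We instead show that an accurate minimizer would act as a compressor. It would learn a new pattern in a high-density region while keeping its fit in a low-density region. A few extra edges then copy the pattern into the low-density region. Repeating this at many sizes would store more random signs than the networks can hold.

## 6. Conclusion, Limitations, and Outlook

For contrastive or likelihood minimization under a fixed budget, the anchor can determine the exponent of the rate. On Sobolev balls we have found its effect up to constants.

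The network result is less complete. It has no matching upper bound, it requires finite-precision weights, and its exceptional set could contain the particular size $S_n$. Neither lower bound covers penalized estimators or budgets selected from the data. Whether such tuning can always replace the anchor is a natural next question.

## Appendix A. Proofs

Fix a nonzero $b\in C_c^\infty((0,1)^D)$ with $|b|\le1$ and $\int b\,dz_D=0$. For a cube $Q$, let $b_Q$ be its translated and dilated copy on $Q$, of the same height. Adding a multiple of $b_Q$ preserves all row integrals.

Also fix a smooth even probability density $f$ on $\mathbb R/\mathbb Z$ such that
$$
0\le f\le3,\qquad f=0\text{ on }[-\tfrac14,\tfrac14],\qquad f=3\text{ on }[\tfrac38,\tfrac58].
$$
We regard $f$ as a function of $z_D$.

### A.1 A uniform bound on the empirical risk

In A.1–A.3, constants depend only on $(\beta,D,R)$ and $N$ is large. Let $M\ge1$ bound all members of $\mathcal K$. Put $h_0=(t/N)^{1/(2\beta+D)}$ and $\Delta=\theta^2\rho$. Then
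$$
\rho=\frac{h_0^{2\beta}}t=\frac1{Nh_0^D}\le N^{-\frac\beta{\beta+D}}\le t,\qquad
n\Delta=h_0^{-D}\ge1,\qquad t>\varepsilon\ \Rightarrow\ t\le4\Delta. \tag{2}
$$
For the last implication, $t>\varepsilon$ gives $t=\rho$ and $\theta\ge1/2$. Define
$$
F(a)=\widehat{\mathcal R}(a)-\widehat{\mathcal R}(a_0),\qquad
H(a)=\int(\sqrt a-\sqrt{a_0})^2,\qquad H_n(a)=P_n^-(\sqrt a-\sqrt{a_0})^2.
$$
The letter $W$ denotes a nonnegative random variable with $\mathbb EW\le C\Delta$. It may change from line to line.

**Lemma 5.** *Let $k_0\in\mathcal K$. Simultaneously for all $a\in\mathcal C:=\theta\mathcal K+\varepsilon$,*
$$
F(a)\ge cH(a)-W,\qquad H_n(a)\le8H(a)+W.
$$

**Proof.** *Step 1: one function.* Fix $0<a\le M$. For finite $\tau$, let $\eta=a/(a+\tau)$ and $\eta_0=a_0/(a_0+\tau)$. Write $nF(a)=\sum_iF_i$ as a sum over observations.

Given $X_i$, the variables $Y_i,\widetilde Y_i,Z_{il}$ are independent. Apply Jensen's inequality to the powers $\theta,\varepsilon\le1$, followed by $\log s\le s-1$. This gives
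$$
\begin{aligned}
\log\mathbb E[e^{-F_i/2}\mid X_i]
&\le\int(a_0+\tau)\Big(\sqrt{\eta\eta_0}+\sqrt{(1-\eta)(1-\eta_0)}-1\Big)dy\\
&\le-\frac12\int(a_0+\tau)(\sqrt\eta-\sqrt{\eta_0})^2dy\\
&\le-\frac1{2(1+M)^3}\int(\sqrt a-\sqrt{a_0})^2dy.
\end{aligned}
$$
The last step uses $\frac d{ds}\big(s/\sqrt{s^2+\tau}\big)=\tau(s^2+\tau)^{-3/2}$. For $\tau=\infty$, the first bound is $\int(\sqrt{aa_0}-a/2-a_0/2)\,dy$, with the same conclusion.

Average over $X_i$ using $e^{-s}\le1-s/2$ on $[0,1]$. With $c_0=\frac14(1+M)^{-3}$, we obtain the first of the inequalities
$$
\mathbb E\,e^{\frac n2(2c_0H(a)-F(a))}\le1,\qquad
\mathbb E\,e^{\frac nM(H_n(a)-2H(a))}\le1. \tag{3}
$$
The second holds for all $0\le a\le M$. Indeed, $nH_n(a)$ is a sum of independent variables in $[0,M]$, and $e^s\le1+2s$ on $[0,1]$.

*Step 2: a truncated class.* Put
$$
c_1=c_0/128,\qquad m=c_1(a_0\vee t),\qquad\overline{\mathcal C}=\{a\vee m:a\in\mathcal C\}.
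$$
Both $\mathcal C$ and $\overline{\mathcal C}$ have supremum-norm entropy at most $C(\theta/\zeta)^{D/\beta}$ at radius $\zeta$. Choose internal nets at radius $\zeta=\theta h_0^\beta=\sqrt{t\Delta}$. Their log-cardinalities are at most $Cn\Delta$.

By (3) and a union bound, $H_n\le2H+W$ on both nets, and $F\ge2c_0H-W$ on the net of $\overline{\mathcal C}$. If $a'$ is a net point for $a$, then (2) gives
$$
(\sqrt a-\sqrt{a'})^2\le\min\{\zeta,\zeta^2/\varepsilon\}\le2\Delta. \tag{4}
$$
Hence $H_n\le8H+W$ on both classes.

On $\overline{\mathcal C}$, each $F_i$ is Lipschitz in the supremum norm with constant
$$
\theta/m(X_i,Y_i)+\varepsilon/m(X_i,\widetilde Y_i)+1.
$$
The second moment of this constant is at most $2\int a_0/m^2+2\le C/t$. Symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) yield
$$
\mathbb E\sup_{\substack{a,a'\in\overline{\mathcal C}\\\|a-a'\|_\infty\le\zeta}}
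\big|(F-\mathbb EF)(a)-(F-\mathbb EF)(a')\big|
\le\frac C{\sqrt{nt}}\int_0^\zeta(\theta/s)^{\frac D{2\beta}}ds\le C\Delta.
$$

The integrand of $\mathbb EF$ has derivative $q(s)(s-a_0)/s$. For $s\ge m$, its absolute value is at most $Ct^{-1/2}|\sqrt s-\sqrt{a_0}|$. Therefore, by (4),
$$
|\mathbb EF(a)-\mathbb EF(a')|\le C\sqrt\Delta\big(\sqrt{H(a)}+\sqrt\Delta\big)\le\tfrac{c_0}2H(a)+C\Delta.
$$
Since $H(a')\ge H(a)/2-2\Delta$, we conclude that $F\ge\frac{c_0}2H-W$ on $\overline{\mathcal C}$.

*Step 3: removing the truncation.* For $a\in\mathcal C$ and $\bar a=a\vee m$, we claim the pointwise bounds
$$
\bar a-a\le4c_1(\sqrt{\bar a}-\sqrt{a_0})^2+4\Delta,\qquad
(\sqrt a-\sqrt{a_0})^2\le4(\sqrt{\bar a}-\sqrt{a_0})^2+4\Delta.
$$
They are trivial where $a\ge m$. Where $a<m$ and $a_0\ge t$, we have $\bar a=c_1a_0$ and $(\sqrt{\bar a}-\sqrt{a_0})^2\ge a_0/4$. Where $a<m$ and $a_0<t$, necessarily $t>\varepsilon$, so $a,\bar a,a_0\le t\le4\Delta$. This proves the claim.

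The function $\ell^+$ is decreasing and $\ell^-$ is $1$-Lipschitz. Thus
$$
F(a)\ge F(\bar a)-P_n^-(\bar a-a)\ge\big(\tfrac{c_0}2-32c_1\big)H(\bar a)-W\ge\tfrac{c_0}{16}H(a)-W.\qquad\blacksquare
$$

Every minimizer $\widehat a=\theta\widehat k+\varepsilon$ has $F(\widehat a)\le0$. Since $(a-a_0)^2\le4M(\sqrt a-\sqrt{a_0})^2$, Lemma 5 gives
$$
\|\widehat a-a_0\|_2^2\le W,\qquad F(\widehat a)-P_n^-(\widehat a-a_0)^2\ge-W. \tag{5}
$$

### A.2 Exchanging signal for noise

Fix a nonzero smooth even function $\chi:\mathbb R/\mathbb Z\to[0,1]$ supported in $[\frac38,\frac58]$. For $j\ge1$, define
$$
\phi_j(z)=2^{-j\beta}\chi(z_D)\sin(2\pi2^jz_D).
$$
These functions are odd in $z_D$. They therefore have zero row integrals and are orthogonal to even functions.

The Fourier coefficients of $\phi_j$ are $2^{-j\beta}(\chi_{l-2^j}-\chi_{l+2^j})/(2\mathrm i)$. Rapid decay of $\chi_l$ gives
$$
\|\phi_j\|_{H^\beta}^2\to\tfrac12\|\chi\|_2^2,\qquad
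|\langle\phi_i,\phi_j\rangle|\le C2^{-\max(i,j)}\quad(i\ne j),\qquad
|\langle g,\phi_j\rangle|\le C2^{j\beta}\|g\|_1. \tag{6}
$$
The last bound follows from $|g_l|\le\|g\|_1$ and $\sum_l(1+l^2)^\beta|(\phi_j)_l|\le C2^{j\beta}$. Only the last-coordinate marginal of $g$ enters it, which justifies Remark 3.

**Lemma 6.** *There is a constant $A_0\ge1$ such that the following holds for large $N$. Let $1\le\Lambda\le(\log N)^3$, and set*
$$
A=A_0\Lambda,\qquad u=\min\{At,\tfrac12\},\qquad L=A^{2+\beta/D}.
$$
*Let $j$ be the least integer with $L2^{-j\beta}\le\sqrt\rho$. Suppose that $k_0\in\mathcal K$ satisfies:*

*(a) $u/2\le k_0\le u$ whenever $z_D$ lies in some interval of length at least $1/\Lambda$;*

*(b) $k_0\ge1$ whenever $z_D\in[\frac38,\frac58]$;*

*(c) $\langle k_0,\phi_j\rangle\ge1/\Lambda$.*

*Then, with probability at least $0.9$, every minimizer satisfies $\|\widehat k-k_0\|_1\ge c\sqrt\rho/(\Lambda L)$.*

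**Proof.** The constants $c,C,c_2,\omega$ below do not depend on $A_0$. Define
$$
T_1(v)=P_n^+\frac{q(a_0)v}{a_0}-P_n^-\big(q(a_0)v\big),\qquad
T_2(v)=2P_n^+\frac{v^2}{a_0^2}+P_n^-v^2.
$$
For fixed $v$, the variable $T_1(v)$ is centered. For $|v|\le a_0/2$, Taylor's theorem and (1) give
$$
F(a_0+v)+P_n^-v^2\le-T_1(v)+T_2(v). \tag{7}
$$

*Step 1: noise in the low-density region.* Let $h=h_0A^{-1/D}$. By (2), for large $N$,
$$
h\le1/(2\Lambda),\qquad Nuh^D=u/(A\rho)\ge1.
$$
The slab in (a) contains $J\ge ch^{-D}/\Lambda=cA_0n\Delta$ disjoint cubes $Q$ of side $h$. On this slab, $u/2\le a_0\le2u$.

Write $\xi_Q=nT_1(b_Q)=\sum_i\xi_{Q,i}$. The summands are independent, centered, and bounded by $C/u$. Put $g=q(a_0)b_Q/a_0$. Given $X_i$, each of $g(X_i,Y_i)$ and $g(X_i,\widetilde Y_i)$ vanishes with probability at least $1/2$. Its conditional variance is therefore at least half its conditional second moment. Conditional independence gives
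$$
\sigma_Q^2:=\operatorname{Var}\xi_Q\ge\frac n2\int(\theta^2k_0+\varepsilon^2)g^2\ge\frac{cnh^D}u\ge\frac c{u^2}.
$$
Consequently $\mathbb E\xi_Q^4\le3\sigma_Q^4+Cu^{-2}\sigma_Q^2\le C\sigma_Q^4$. Hölder's inequality then gives $\mathbb E|\xi_Q|\ge c\sigma_Q$.

The cubes are disjoint, so the Efron–Stein inequality gives
$$
\operatorname{Var}\sum_Q|\xi_Q|\le2n\,\mathbb E\Big(\sum_Q|\xi_{Q,1}|\Big)^2\le CnJh^D/u.
$$
Thus $\sum_Q|\xi_Q|\ge c_2J\sqrt{nh^D/u}$ with probability at least $1-C/J$.

*Step 2: a direction that fits the noise.* For a constant $0<\omega\le1/4$, let
$$
v_1=\omega\sqrt{\frac u{nh^D}}\sum_Q\operatorname{sign}(\xi_Q)\,b_Q,
$$
where $\operatorname{sign}0=1$. On the preceding event, $T_1(v_1)\ge c_2\omega J/n$. The function $v_1^2$ is deterministic, and $\mathbb ET_2(v_1)\le C\omega^2J/n$. Fix $\omega$ small enough that Markov's inequality gives
$$
-T_1(v_1)+T_2(v_1)\le-cA_0\Delta
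$$
with probability at least $0.95$.

Because $Nuh^D\ge1$, we have $|v_1|/\theta\le u/4\le k_0/2$ on the slab. Interpolation between integer Sobolev orders gives $\|\sum_Q\pm b_Q\|_{H^\beta}\le Ch^{-\beta}$. Hence
$$
\|v_1/\theta\|_{H^\beta}\le C\sqrt{\frac u{Nh^{2\beta+D}}}\le CA^{1+\beta/D}. \tag{8}
$$

*Step 3: a direction that removes the signal.* Let $v_2=-\theta L\phi_j$. Its support is disjoint from that of $v_1$, and $|v_2|\le\sqrt\Delta$. By (b),
$$
|v_2|/\theta\le k_0/2,\qquad T_2(v_2)\le3\Delta,\qquad\mathbb ET_1(v_2)^2\le4\Delta/n\le4\Delta^2.
$$
It follows that $k^*=k_0+(v_1+v_2)/\theta$ is a transition density in $H^\beta$. Put $a^*=\theta k^*+\varepsilon$.

By (5), (7) and Markov's inequality, a sufficiently large constant $A_0$ ensures the following. With probability at least $0.9$, every minimizer satisfies
$$
F(a^*)+P_n^-(a^*-a_0)^2\le-(cA_0-C)\Delta<F(\widehat a)-P_n^-(\widehat a-a_0)^2. \tag{9}
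$$

*Step 4: optimality.* By (1), the map $a\mapsto F(a)+\frac12P_n^-a^2$ is convex. For $0<s\le1$, inequality (9) therefore gives
$$
F\big((1-s)\widehat a+sa^*\big)\le(1-s)F(\widehat a)+sF(a^*)+\tfrac s2P_n^-(a^*-\widehat a)^2<F(\widehat a).
$$
The transition density $(1-s)\widehat k+sk^*$ must then have Sobolev norm greater than $R\ge\|\widehat k\|_{H^\beta}$. Letting $s\downarrow0$ shows that $\langle\widehat k,k^*\rangle\ge\|\widehat k\|_{H^\beta}^2\ge0$. By (8),
$$
\langle\widehat k,\phi_j\rangle\le\frac1L\langle\widehat k,k_0+v_1/\theta\rangle\le\frac CA\le\frac1{2\Lambda},
$$
again for large $A_0$. Assumption (c) and (6) now give
$$
\frac1{2\Lambda}\le\langle k_0-\widehat k,\phi_j\rangle\le C2^{j\beta}\|\widehat k-k_0\|_1.
$$
Finally, $2^{j\beta}\le2^\beta L/\sqrt\rho$ by the choice of $j$. $\blacksquare$

### A.3 Proof of Theorem 1

*Part (i).* Take expectations in the first inequality of (5) and divide by $\theta^2$.

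*Part (ii).* Take the constant $\Lambda=\max\{4,4/\|\chi\|_2^2\}$. With $u$ and $j$ as in Lemma 6, set
$$
k_0=(1-u)f+u+\phi_j.
$$
This is a positive smooth transition density, and its Sobolev norm is bounded independently of $R,n,\varepsilon$. Conditions (a) and (b) are immediate. By parity, $\langle k_0,\phi_j\rangle=\|\phi_j\|_{H^\beta}^2$, so (6) gives (c) for large $N$. Apply Lemma 6.

*Part (iii).* Choose a smooth even density $f_\star$ on the circle that is at least $2$ on $[\frac38,\frac58]$ and equals $\exp(-1/(100|s|))$ for $|s|\le1/10$. Set
$$
k_\star(z)=f_\star(z_D)+\frac12\sum_{i\ge1}i^{-2}\phi_i(z).
$$
This is a transition density in $H^\beta$, and it satisfies (b). Enlarge $R_0$ to exceed its norm.

Take $\Lambda=(\log N)^3$. Since $1/N\le u\le1/2$, the inequality $u/2\le f_\star\le u$ holds on an interval near zero of length at least $c(\log N)^{-2}$. This gives (a).

Here $j\asymp\log N$. Parity and (6) give $\langle k_\star,\phi_j\rangle\ge cj^{-2}-C2^{-j}\ge1/\Lambda$, which is (c). The conclusion follows from Lemma 6, because $\Lambda L$ is bounded by a power of $\log N$. $\blacksquare$

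### A.4 Proof of Theorem 4

Apart from $f$ and $b_Q$, the auxiliary notation of the preceding proofs is reset here. Write $L=\log n$. Constants and $o(1)$ terms are uniform in $\varepsilon$ and $\gamma$.

**Step 1: regions and scales.** Put
$$
p=(1-2u)f+2u,\qquad\bar p=\theta p+\varepsilon,\qquad V=[0,\tfrac14]^D,\qquad U=[\tfrac38,\tfrac58]^D.
$$
Both $p$ and $\bar p$ are constant on each of these two cubes. They lie in $[2u,3u]$ on $V$ and in $[2,3]$ on $U$.

Let $r$ be the largest integer for which $B=2^{rD}$ satisfies $uB^{1+2\beta/D}L\le1$. Let $I$ be the least $D$th power of an integer with $BI\ge S_nL^5$. Define
$$
\alpha=I^{-\beta/D},\qquad\delta=(BI)^{-\beta/D},\qquad\Delta=S_nL^3/n.
$$
For a sufficiently large constant $\kappa$, these choices give
$$
\alpha^2\asymp(unL)^{-\frac{2\beta}{2\beta+D}}L^{-\frac{10\beta}D},\qquad
\delta=o(u),\qquad\frac{\delta^2}{uB}\asymp\alpha^2L,\qquad\Delta=o(\alpha^2). \tag{10}
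$$
Also $B\le S_n^{\beta/(2\beta+D)}$. We may therefore fix $\iota>0$ so that $w=\lceil n^\iota\rceil$ satisfies $2w(B+1)\le\sqrt{S_n}$ for large $n$.

Divide $V$ into equal cubes $V_1,\dots,V_B$ in lexicographic order. Then $V_{<j}=\bigcup_{i<j}V_i$ is a union of at most $D$ boxes. Let $\pi_j$ be the translation and dilation that maps $V_j$ onto $U$.

For $a\in\mathcal A(3S_n)$ and a region $E$, write
$$
g_a=\ell^+(\bar p)-\ell^+(a),\qquad H_E(a)=\int_E(\sqrt a-\sqrt{\bar p})^2.
$$
We have $|g_a|\le|\log(a/\bar p)|\le CL$. Considering separately $a\ge\bar p/4$ and $a<\bar p/4$ gives
$$
\int_E\bar p\,g_a^2\le CL^2H_E(a). \tag{11}
$$

**Step 2: incompressible patterns.** Divide $U$ into $I$ equal cubes. Form $B$ patterns $\psi_j=\sum_Q\pm b_Q$ with independent uniform signs. Each has $\int\psi_j^2=c_b:=4^{-D}\int b^2$. Let $\Psi_j$ equal $\psi_j\circ\pi_j$ on $V_j$ and zero elsewhere.

Apply Hoeffding's inequality and a union bound over the at most $e^{CS_nL}$ members of $\mathcal A(3S_n)$. Together with Cauchy–Schwarz on each small cube and (11), this shows that the signs can be fixed so that
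$$
\Big(\int g_a\sum_j\Psi_j\Big)^2\le\frac{CS_nL}{BI}\int_Vg_a^2\le\frac{CH_V(a)}{uL^2}
\qquad\text{for all }a\in\mathcal A(3S_n). \tag{12}
$$

With $\psi_{B+1}=0$, define
$$
k_j=p+\delta\sum_{i<j}\Psi_i+\alpha\psi_j,\qquad a_j=\theta k_j+\varepsilon,\qquad1\le j\le B+1.
$$
These $k_j$ are transition densities with $p/2\le k_j\le2p$ and $\gamma\le a_j\le\Gamma$. The bumps have disjoint supports, and their heights are a constant times the $\beta$th power of their side lengths. Hence the Hölder norms of the $k_j$ are bounded by a constant $R_1$.

Call a size $S$ *good* if the following holds for every $j\le B$: with probability greater than $0.1$ under $k_j$, some minimizer over $\mathcal A(S)$ has
$$
\|\widehat k-k_j\|_1\le\alpha/L. \tag{13}
$$
By (10), every size that is not good satisfies the conclusion of the theorem, once $\kappa$ is large enough.

Suppose that more than $\sqrt{S_n}$ sizes up to $2S_n$ are good. Choose good sizes $w<s_1<\dots<s_B$ with gaps at least $2w$, and set $s_{B+1}=s_B+2w\le3S_n$. We derive a contradiction.

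**Step 3: coupled samples.** Draw one sample from $p$, together with its restart variables. For each data point in $V_i$, redraw its $y$ coordinate from $p+\delta\Psi_i$, conditioned on staying in $V_i$. Use this replacement in every sample numbered $j>i$. In sample $j$, similarly redraw the data points in $U$ using $p+\alpha\psi_j$.

The bumps preserve the conditional mass of each cube. Sample $j$ therefore has the law associated with $k_j$. Moreover, samples $j$ and $j+1$ coincide on $V_{<j}$.

Using sample $j$, define the gain of $a$ on a region $E$ by
$$
\widehat G_E^j(a)=P_n^+(1_Eg_a)+P_n^-\big(1_E[\ell^-(\bar p)-\ell^-(a)]\big).
$$
Minimizing the risk is the same as maximizing $\widehat G^j_\Omega$. The mean gain is
$$
G_E^j(a)=\int_E\big[\mathcal E(a_j,\bar p)-\mathcal E(a_j,a)\big]
=\int_E\big[(a_j-\bar p)g_a-\mathcal E(\bar p,a)\big], \tag{14}
$$
where, for $0<s,s'\le\Gamma$,
$$
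\mathcal E(s,s')=\int_s^{s'}q(v)\frac{v-s}v\,dv\ge c\,\frac{(s-s')^2}{s\vee s'}\ge c(\sqrt s-\sqrt{s'})^2.
$$

Each observation's contribution to the gain is bounded by $CL$. By (11), its variance is at most $CL^2H_E(a)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
$$
|\widehat G_E^j(a)-G_E^j(a)|\le C\sqrt{\Delta H_E(a)}+C\Delta. \tag{15}
$$
This holds simultaneously for all $j$, all $a\in\mathcal A(3S_n)$, and all $E$ among $U$, $V$, the $V_i$, and $E_j:=\Omega\setminus(U\cup V_{<j})$.

Let $\Omega^\circ$ be the set of points whose coordinates are all at least $n^{-4}$ away from $2^{-r-2}\mathbb Z$. With probability $1-O(B^2n^{-3})$, every point of every sample, including the restart points, lies in $\Omega^\circ$. We work on the intersection of these two events.

**Step 4: two network modifications.** Let $a\in\mathcal A(S)$, and fix constants $T,\omega>0$. The class $\mathcal A(S+w)$ contains functions with each of the following descriptions on $\Omega^\circ$.

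- **(P1)** The function equals $a$ on $V_{<j}$ and is within $Cn^{-3}$ of $\bar p$ elsewhere.
- **(P2)** The function equals $a$ on $V_{<j}$ and is within $Cn^{-3}$ of $\bar p+\omega\delta\,v\circ\pi_j$ on $V_j$. Here $v$ is $(a-\bar p)/\alpha$ on $U$, clipped to $[-T,T]$.

To build them, note that multiplication by a dyadic number with $O(L)$ digits costs $O(L)$ edges. On $\Omega^\circ$, a grid threshold $1\{z_i>s\}$ equals $\min\{1,K(z_i-s)_+\}$, where $K\asymp n^4$ is a power of two exceeding $n^4$. The indicators of $V_{<j}$ and $V_j$ thus cost $O(L)$ edges. For a bit $\beta'$ and $0\le s\le K$, we have $\beta's=(s-K(1-\beta'))_+$. So switching between bounded values also costs $O(L)$ edges.

Turn the output unit of the network for $a$ into a ReLU unit, and cap its value at a power of two above $\Gamma$. This does not change the clipped function.

For (P1), switch between this output and an $n^{-3}$ approximation of $\bar p$. The derivatives of $\bar p$ of each order are bounded uniformly. By (B) with large $s$, the approximation needs at most $w/2$ edges.

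For (P2), feed the network $\pi_j(z)$ when $z\in V_j$, and $z$ otherwise. In the first case, apply the required affine map and clipping to its output, rounding constants to precision $n^{-3}$. The original clipping does not affect $v$, since $\bar p\pm T\alpha\in[\gamma,\Gamma]$ on $U$.

Both constructions use only one copy of the original network. An error of $Cn^{-3}$ changes any gain by $O(n^{-2})$, because $\gamma\ge1/n$. The set $V_j\setminus\Omega^\circ$ also contributes $O(n^{-2})$ to the population quantities.

**Step 5: an accurate minimizer increases a potential.** Define
$$
\Phi_j=\max_{a\in\mathcal A(s_j-w)}\widehat G^j_{V_{<j}}(a),\qquad\text{so that }\Phi_1=0.
$$
The coupling and (P1) give $\Phi_{j+1}\ge\Phi_j-Cn^{-2}$. Call $j\le B$ *successful* if some minimizer $\widehat a\in\mathcal A(s_j)$ for sample $j$ satisfies (13). We claim that
$$
j\text{ successful}\quad\Longrightarrow\quad\Phi_{j+1}\ge\Phi_j+\alpha^2. \tag{16}
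$$

Applying (P1) to the maximizer in $\Phi_j$ produces a competitor in $\mathcal A(s_j)$. Hence $\widehat G^j_\Omega(\widehat a)\ge\Phi_j-Cn^{-2}$. On $E_j$ we have $a_j=\bar p$, so (14) and (15) give $\widehat G^j_{E_j}(\widehat a)\le C\Delta$.

Put $\lambda=\|\widehat a-a_j\|_{L^2(U)}/\alpha$. Then $H_U(\widehat a)\le(1+\lambda)^2\alpha^2$, and (14) and (15) give $\widehat G^j_U(\widehat a)\le(C-c\lambda^2)\alpha^2$. Subtracting these two gains,
$$
\widehat G^j_{V_{<j}}(\widehat a)\ge\Phi_j+(c\lambda^2-C)\alpha^2. \tag{17}
$$
If $\lambda$ exceeds a sufficiently large constant $\lambda_0$, apply (P1) to $\widehat a$. Since $s_j+w\le s_{j+1}-w$, this proves (16).

Now suppose $\lambda\le\lambda_0$, so that $\|\widetilde k-k_j\|_{L^2(U)}\le C\alpha$. Write $\widetilde k_+=m(x)\widehat k$, where $0\le m\le2\Gamma$ is the row normalizer. Since $k_j\ge1$ on $U$, we have $\widetilde k_-\le(\widetilde k-k_j)^2$ there. By (13),
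$$
\int_U|m-1|\le\int_Um|k_j-\widehat k|+\int_U|\widetilde k_+-k_j|\le C\alpha.
$$
The function $p$ is constant on $U$, and $\psi_j$ has zero row integrals. Using (13) again,
$$
\int\widetilde k\,\psi_j=\int m\,k_j\psi_j+o(\alpha)=\alpha\int m\,\psi_j^2+o(\alpha)=\alpha(c_b+o(1)).
$$

Thus $v_0=(\widehat a-\bar p)/\alpha$ satisfies $\int v_0\psi_j=c_b+o(1)$ and $\|v_0\|_{L^2(U)}\le\lambda_0+1$. Clipping it at $T=4(\lambda_0+1)^2/c_b$ changes it by at most $c_b/4$ in $L^1(U)$. The clipped function $v$ therefore has $\int v\psi_j\ge c_b/2$.

Apply (P2) to $\widehat a$ with $\omega=c_b/(2T^2)$, and call the result $a'$. Since $\delta=o(u)$, $u\to0$ and $\theta\to1$, expanding $\mathcal E$ in (14) gives
$$
G^{j+1}_{V_j}(a')=\frac{\delta^2}{2B\,\bar p|_V}\Big(\int_U\big[\psi_j^2-(\psi_j-\omega v)^2\big]+o(1)\Big)\ge\frac{c\delta^2}{uB}.
$$
Also $H_{V_j}(a')\le C\delta^2/(uB)$. By (10) and (15), $\widehat G^{j+1}_{V_j}(a')\ge c\alpha^2L$. Adding (17) gives $\Phi_{j+1}\ge\Phi_j+(cL-C)\alpha^2$, which proves (16).

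**Step 6: the contradiction.** By (12), (14) and (15), every $a\in\mathcal A(3S_n)$ satisfies
$$
\widehat G^{B+1}_V(a)\le-cH_V(a)+C\Big(\frac\delta{L\sqrt u}+\sqrt\Delta\Big)\sqrt{H_V(a)}+C\Delta
\le\frac{C\delta^2}{uL^2}+C\Delta.
$$
Hence $\Phi_{B+1}=o(B\alpha^2)$ by (10).

On the other hand, all the sizes $s_1,\dots,s_B$ are good, so the expected number of successful indices exceeds $B/10$. With probability at least $1/20$, there are at least $B/20$ of them. For large $n$, this event intersects the events of Step 3. On the intersection, (16) gives
$$
\Phi_{B+1}\ge B\alpha^2/20-CBn^{-2},
$$
a contradiction. $\blacksquare$
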